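\documentclass[leqno,12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\TRUE}{\mathit{TRUE}}
\newcommand{\BEL}{\mathit{BEL}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{A short completeness proof for Lewitzka's epistemic extensions
of combined classical and intuitionistic logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewitzka \cite{lewepi} showed that his epistemic logics $EL3^-$, $EL3$,
$EL4$ and $EL5$ are sound and strongly complete for classes of Heyting
algebras with two operators and a designated ultrafilter. His proof
rests on a syntactic theory of propositional identity. We give a short
proof of the same theorem that needs none of this theory. The formulas
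that are necessary according to a maximal consistent set form an
intuitionistic theory. The ordinary Lindenbaum algebra of that theory
is the required model, as soon as one observes that $\square$ and $K$
preserve its order. The laws of identity used in the original proof
become corollaries. The argument also gives strong algebraic
completeness of the intuitionistic epistemic logics $IEL^-$ and $IEL$.
\end{abstract}

\section{Introduction}

The logics considered here have their origin in Suszko's non-Fregean
logic \cite{blosus}, where a formula $\varphi\equiv\psi$ asserts that
$\varphi$ and $\psi$ denote one proposition. The characteristic law of
this connective is the Substitution Principle
\begin{equation}\tag{SP}
(\varphi\equiv\psi)\rightarrow(\chi[x:=\varphi]\equiv\chi[x:=\psi]).
\end{equation}
Lewitzka \cite{lews1} obtained algebraic semantics for Lewis-style modal
systems satisfying SP by reading $\varphi\equiv\psi$ as
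$\square(\varphi\rightarrow\psi)\wedge\square(\psi\rightarrow\varphi)$.
In \cite{lewam} he applied this method to a classical logic in which
$\square$ expresses intuitionistic truth. In \cite{lewepi} he added an
epistemic operator $K$, with axioms suggested by the work of Artemov and
Protopopescu \cite{artpro}. The main theorem of that paper
\cite[Corollary 4.3]{lewepi} states that the resulting four logics are
sound and strongly complete for their algebraic
models.\footnote{Results in Lewitzka's papers are numbered as in the
arXiv versions.}

The proof in \cite{lewepi} is organized around $\equiv$. First,
congruence laws for $\wedge$, $\vee$, $\rightarrow$, $\square$ and $K$
are derived in the calculus, using the distribution of $\square$ over
implication and conjunction, and an induction on formulas yields SP
(Lemma 2.1 there). Second, the theorem
$\square\varphi\leftrightarrow(\varphi\equiv\top)$ is imported from
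\cite{lews1}, where it is derived from SP (Lemma 2.2). Third, SP is used
to show that $\equiv$ induces a congruence modulo a maximal consistent
set $\Gamma$ (Lemma 4.1). Fourth, the quotient is shown to satisfy an
equational axiomatization of Heyting algebras, as in \cite{lewam}
(Lemma 4.2). Then the conditions on a model are checked. A later
completeness proof for a related logic \cite{lewpin} likewise
establishes SP before forming the quotient.

We replace these four steps by one observation: the set
\[
\Delta=\{\varphi\mid\square\varphi\in\Gamma\}
\]
is an intuitionistic theory, and $\square$ and $K$ are monotone for the
preorder given by $\varphi\rightarrow\psi\in\Delta$. This is read off
from the axioms in a few lines. The operations of a Heyting algebra are
determined by its order, so there are no congruence laws or equations to
check for them. The condition linking $\square$ with the top element,
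which required the second step above, is now the definition of $\Delta$.
The connective $\equiv$ does not occur in the proof, and no derived
modal theorem is used.

The ingredients have precedents. Prime theories and Lindenbaum algebras
are textbook material \cite{chazak,rassik}, although we include the
short proofs. Algebras of formulas with designated elements were used
for Lewis systems by McKinsey \cite{mck}, and the passage from $\Gamma$
to $\Delta$ is familiar from canonical Kripke models \cite{hugcre}.
Closest to our argument is Lewitzka's own use of two nested theories. In
\cite[Theorem 5.1]{lewam} he builds a particular model, with two-valued
$\square$, from two theories in the $\square$-free language. In
\cite[Proposition 5.3]{lewam} he shows that the necessary $\square$-free
formulas of a given model form a prime theory. The relation between
$\Gamma$ and $\Delta$ also underlies the informal model of reasoning in
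\cite[Section 2]{lewrea}. Our contribution is to use this relation, in
the full language, in place of the theory of identity. We arrive at the
same canonical model as \cite{lewepi}, and our arguments for soundness
and for the extra condition of $EL5$ are essentially the ones given
there. The saving lies in the construction of the model.

\section{Deductive systems}

Let $Fm$ be the set of formulas built from an infinite set $V$ of
variables by $\bot$, $\wedge$, $\vee$, $\rightarrow$, $\square$ and $K$.
We put $\neg\varphi:=\varphi\rightarrow\bot$ and $\top:=\neg\bot$, and
define $\leftrightarrow$ as usual. The axiom schemes of \cite{lewepi}
are the following.

\medskip
\begin{tabular}{ll}
(INT) & substitution instances of intuitionistic propositional theorems\\
(A1) & $\square(\varphi\vee\psi)\rightarrow(\square\varphi\vee\square\psi)$\\
(A2) & $\square\varphi\rightarrow\varphi$\\
(A3) & $\square(\varphi\rightarrow\psi)\rightarrow
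        \square(\square\varphi\rightarrow\square\psi)$\\
(A4) & $\square\varphi\rightarrow\square\square\varphi$\\
(A5) & $\neg\square\varphi\rightarrow\square\neg\square\varphi$\\
(A6) & $K(\varphi\rightarrow\psi)\rightarrow(K\varphi\rightarrow K\psi)$\\
(A7) & $\square\varphi\rightarrow\square K\varphi$\\
(A8) & $K\varphi\rightarrow\neg\neg\varphi$
\end{tabular}
\medskip

\noindent
The axioms of $EL3^-$ are (INT), (A1)--(A3), (A6) and
(A7).\footnote{The displayed definition of $EL3^-$ in \cite{lewepi} does
not mention (A6). This is evidently a slip: (A6) is listed there among
the basic axioms, is used for $EL3^-$ in Lemma 2.1, and is built into
the definition of an $EL3^-$-model.}
Adding successively (A8), (A4) and (A5) gives $EL3$, $EL4$ and $EL5$.
From now on, $\LL$ is any of these four logics.

We write $\Phi\vdash_\LL\chi$ if $\chi$ can be obtained by Modus Ponens
(MP) from
\begin{itemize}
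\item the members of $\Phi$ and the axioms of $\LL$,
\item the formulas $\square\alpha$, where $\alpha$ is an axiom of $\LL$
(Axiom Necessitation, AN),
\item the formulas $\varphi\vee\neg\varphi$ (scheme (T)).
\end{itemize}
The instances of (T) are not added as axioms, so AN is not available for
that scheme.

A \emph{theory} is a set of formulas that includes (INT) and is closed
under MP. Nothing modal is required of it. A theory is \emph{prime} if
it omits $\bot$ and contains $\varphi$ or $\psi$ whenever it contains
$\varphi\vee\psi$. We recall Lindenbaum's lemma.

\begin{lemma}\label{prime}
A theory that omits $\chi$ extends to a prime theory that omits $\chi$.
\end{lemma}

\begin{proof}
By Zorn's Lemma, extend it to a theory $\Gamma$ that is maximal among
those omitting $\chi$. Let $\varphi\notin\Gamma$. By (INT) and MP, the
set $\{\psi\mid\varphi\rightarrow\psi\in\Gamma\}$ is a theory including
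$\Gamma\cup\{\varphi\}$. By maximality it contains $\chi$, that is,
$\varphi\rightarrow\chi\in\Gamma$. So if $\varphi,\psi\notin\Gamma$,
then $(\varphi\vee\psi)\rightarrow\chi\in\Gamma$, and hence
$\varphi\vee\psi\notin\Gamma$. Also $\bot\notin\Gamma$, since
$\bot\rightarrow\chi\in\Gamma$.
\end{proof}

\section{Algebraic semantics}

A \emph{Heyting algebra} is a partially ordered set with least element
$0$, greatest element $1$, binary infima $\wedge$ and suprema $\vee$,
and an operation $\rightarrow$ such that $k\le m\rightarrow n$ iff
$k\wedge m\le n$. In particular, $m\rightarrow n=1$ iff $m\le n$. We put
$\neg m:=m\rightarrow 0$. The only result we quote is that
intuitionistic propositional theorems take the value $1$ under every
assignment in a Heyting algebra \cite{chazak,rassik}. It is needed only
for soundness.

A \emph{filter} is an upward closed set that is closed under $\wedge$,
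contains $1$ and omits $0$. An \emph{ultrafilter} is a maximal filter.
For a filter $U$,
\begin{equation}\label{ultra}
U\text{ is an ultrafilter}\quad\Leftrightarrow\quad
m\in U\text{ or }\neg m\in U,\text{ for every }m.
\end{equation}
Indeed, if $U$ is maximal and $m\notin U$, then $u\wedge m=0$ for some
$u\in U$, and so $u\le\neg m$. Conversely, under the condition on the
right, a larger filter would contain some $m$ together with $\neg m$,
and hence $0$.

The next lemma recalls the Lindenbaum algebra of an intuitionistic
theory. Like Lemma \ref{prime}, it involves no property of $\square$ or
$K$.

\begin{lemma}\label{algebra}
Let $\Delta$ be a theory, and write $\varphi\preceq\psi$ for
$\varphi\rightarrow\psi\in\Delta$. Then $\preceq$ is a preorder, and the
ordered set $H_\Delta$ of its classes
$[\varphi]=\{\psi\mid\varphi\preceq\psi\preceq\varphi\}$ is a Heyting
algebra. In it, $0=[\bot]$ and $[\varphi]*[\psi]=[\varphi*\psi]$ for
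$*\in\{\wedge,\vee,\rightarrow\}$, and $[\varphi]=1$ iff
$\varphi\in\Delta$.
\end{lemma}

\begin{proof}
By (INT) and MP, the relation $\preceq$ is reflexive and transitive,
$\bot\preceq\varphi\preceq\top$, and
\begin{align*}
\chi\preceq\varphi\wedge\psi\ &\Leftrightarrow\
   \chi\preceq\varphi\text{ and }\chi\preceq\psi,\\
\varphi\vee\psi\preceq\chi\ &\Leftrightarrow\
   \varphi\preceq\chi\text{ and }\psi\preceq\chi,\\
\chi\preceq\varphi\rightarrow\psi\ &\Leftrightarrow\
   \chi\wedge\varphi\preceq\psi.
\end{align*}
These are the defining properties of the Heyting operations. Finally,
$\top\preceq\varphi$ iff $\varphi\in\Delta$.
\end{proof}

The models are those of \cite[Definitions 3.2 and 3.3]{lewepi}.

\begin{definition}\label{model}
An $EL3^-$-model $\mathcal M$ consists of a Heyting algebra $M$, an
ultrafilter $\TRUE$, a set $\BEL\subseteq M$ and maps
$f_\square,f_K\colon M\rightarrow M$ such that, for all $m,n\in M$:
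\begin{enumerate}
\item[(i)] $f_\square(m\vee n)\le f_\square(m)\vee f_\square(n)$
\item[(ii)] $f_\square(m)\le m$
\item[(iii)] $f_\square(m\rightarrow n)\le
              f_\square(f_\square(m)\rightarrow f_\square(n))$
\item[(iv)] $f_\square(m)\in\TRUE\Leftrightarrow m=1$
\item[(v)] $f_K(m)\in\TRUE\Leftrightarrow m\in\BEL$
\item[(vi)] $f_K(m\rightarrow n)\le f_K(m)\rightarrow f_K(n)$
\item[(vii)] $f_\square(m)\le f_\square(f_K(m))$.
\end{enumerate}
It is an $EL3$-model if also $f_K(m)\le\neg\neg m$ for all $m$. An
$EL3$-model is an $EL4$-model if
$f_\square(m)\le f_\square(f_\square(m))$ for all $m$. An $EL3$-model is
an $EL5$-model if $f_\square(1)=1$ and $f_\square(m)=0$ for all
$m\neq 1$.
\end{definition}

The seven inequalities in this definition are, in order, the schemes
(A1), (A2), (A3), (A6), (A7), (A8) and (A4), with the main implication
read as $\le$.

An \emph{$\LL$-interpretation} is an $\LL$-model together with an
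assignment $\gamma\colon V\rightarrow M$. We identify $\gamma$ with its
unique extension to a homomorphism $Fm\rightarrow M$, where $\bot$,
$\square$, $K$ are interpreted by $0$, $f_\square$, $f_K$. A formula
$\varphi$ is \emph{true} in the interpretation if
$\gamma(\varphi)\in\TRUE$. We write $\Phi\Vdash_\LL\chi$ if $\chi$ is
true in every $\LL$-interpretation in which all members of $\Phi$ are
true.

\section{Soundness, completeness and the laws of identity}

\begin{theorem}[Lewitzka]\label{main}
Let $\LL\in\{EL3^-,EL3,EL4,EL5\}$ and $\Phi\cup\{\chi\}\subseteq Fm$.
Then $\Phi\vdash_\LL\chi$ if and only if $\Phi\Vdash_\LL\chi$.
\end{theorem}

\begin{proof}
\emph{Soundness.} In an $\LL$-interpretation, every axiom of $\LL$ has
value $1$. For (INT) this is the quoted fact. For (A4) and (A5) in an
$EL5$-model, it holds because $f_\square(m)$ and $\neg f_\square(m)$ lie
in $\{0,1\}$ and so are fixed by $f_\square$. Every other case is an
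inequality of Definition \ref{model}. Thus the axioms are true, and by
(iv) so are their necessitations. The instances of (T) are true by
\eqref{ultra}. MP preserves truth since $m\wedge(m\rightarrow n)\le n$.

\medskip
\emph{Completeness.} Suppose $\Phi\nvdash_\LL\chi$. By Lemma
\ref{prime}, the theory $\{\varphi\mid\Phi\vdash_\LL\varphi\}$ extends
to a prime theory $\Gamma$ omitting $\chi$. By (T), $\Gamma$ contains
$\varphi$ or $\neg\varphi$ for each $\varphi$. Put
\[
\Delta:=\{\varphi\mid\square\varphi\in\Gamma\}.
\]
By AN, $\Delta$ contains every axiom of $\LL$. One application of MP in
$\Gamma$ to (A2), (A3) and (A7), respectively, gives:
\begin{enumerate}
\item[(a)] $\Delta\subseteq\Gamma$;
\item[(b)] if $\varphi\rightarrow\psi\in\Delta$, then
           $\square\varphi\rightarrow\square\psi\in\Delta$;
\item[(c)] if $\varphi\in\Delta$, then $K\varphi\in\Delta$.
\end{enumerate}
If $\varphi$ and $\varphi\rightarrow\psi$ lie in $\Delta$, then $\Gamma$
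contains $\square\varphi$ and, by (b) and (a),
$\square\varphi\rightarrow\square\psi$. Hence $\psi\in\Delta$. So
$\Delta$ is a theory, and we let $M$ be the Heyting algebra $H_\Delta$.

By (b), $\square$ preserves $\preceq$. So does $K$: from
$\varphi\rightarrow\psi\in\Delta$ we get
$K(\varphi\rightarrow\psi)\in\Delta$ by (c), and then
$K\varphi\rightarrow K\psi\in\Delta$ by (A6). By (a) and MP, $\Gamma$ is
upward closed under $\preceq$. The following are therefore well defined:
\[
f_\square([\varphi]):=[\square\varphi],\qquad
f_K([\varphi]):=[K\varphi],\qquad
[\varphi]\in\TRUE\ :\Leftrightarrow\ \varphi\in\Gamma.
\]
Let $\BEL:=f_K^{-1}(\TRUE)$, so that (v) holds.

We check that this is an $\LL$-model. The upward closed set $\TRUE$ is a
filter because $\Gamma$ is a theory omitting $\bot$, and it is an
ultrafilter by \eqref{ultra}. Condition (iv) reads
$\square\varphi\in\Gamma\Leftrightarrow\varphi\in\Delta$, which is the
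definition of $\Delta$. Each inequality required of an $\LL$-model reads
$[\alpha]\le[\beta]$ for an axiom $\alpha\rightarrow\beta$ of $\LL$, and
it holds because that axiom lies in $\Delta$. There remains the extra
condition for $\LL=EL5$. If $[\varphi]=1$, then
$\square\varphi\in\Gamma$, so $\square\varphi\in\Delta$ by (A4), that
is, $[\square\varphi]=1$. Otherwise $\neg\square\varphi\in\Gamma$, so
$\neg\square\varphi\in\Delta$ by (A5), that is, $[\square\varphi]=0$.

The map $\varphi\mapsto[\varphi]$ is a homomorphism, and the formulas
true under it are exactly the members of $\Gamma$. As
$\Phi\subseteq\Gamma$ and $\chi\notin\Gamma$, we have
$\Phi\nVdash_\LL\chi$.
\end{proof}

The two laws of identity on which the original proof depends
\cite[Lemmas 2.1 and 2.2]{lewepi} now follow from the theorem.

\begin{corollary}
All instances of SP and of
$\square\varphi\leftrightarrow(\varphi\equiv\top)$ are theorems of
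$EL3^-$.
\end{corollary}

\begin{proof}
Fix an $EL3^-$-interpretation. By \eqref{ultra}, an implication is true
if its antecedent is not true or its consequent is true, since
$\neg m\vee n\le m\rightarrow n$. By (iv), $\square\varphi$ is true iff
$\gamma(\varphi)=1$, and so $\varphi\equiv\psi$ is true iff
$\gamma(\varphi)=\gamma(\psi)$. As $\gamma$ is a homomorphism, both
schemes are true. Apply Theorem \ref{main}.
\end{proof}

\section{Algebraic completeness of $IEL^-$ and $IEL$}

The same two lemmas give the other completeness theorem of
\cite{lewepi}. In this section, formulas and theories are taken in the
$\square$-free language $Fm_e$, for which Lemmas \ref{prime} and
\ref{algebra} hold with the same proofs. The logic $IEL^-$ of
\cite{artpro} has the axioms (INT), (A6) and
$\varphi\rightarrow K\varphi$, and $IEL$ has (A8) in addition.
Derivations use MP alone, without (T).

\begin{definition}[{\cite[Definition 5.1]{lewepi}}]
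An $IEL^-$-model is a Heyting algebra $M$ with a map
$f_K\colon M\rightarrow M$ and a set $\BEL\subseteq M$ such that, for
all $m,n\in M$:
\begin{enumerate}
\item[(i)] $1\in\BEL$
\item[(ii)] $f_K(m)=1\Leftrightarrow m\in\BEL$
\item[(iii)] $m\le f_K(m)$
\item[(iv)] $f_K(m\rightarrow n)\le f_K(m)\rightarrow f_K(n)$
\item[(v)] if $m\vee n=1$, then $m=1$ or $n=1$.
\end{enumerate}
It is an $IEL$-model if also $f_K(m)\le\neg\neg m$ for all $m$.
\end{definition}

The case $\Phi=\varnothing$ of the next theorem is
\cite[Theorem 5.3]{lewepi}. The proof there quotes the disjunction
property of the two logics from \cite{artpro}. Passing to a prime theory
makes this unnecessary and allows arbitrary premises.

\begin{theorem}
Let $\mathcal I\in\{IEL^-,IEL\}$ and $\Phi\cup\{\chi\}\subseteq Fm_e$.
Then $\Phi\vdash_{\mathcal I}\chi$ if and only if every assignment in an
$\mathcal I$-model that gives all members of $\Phi$ the value $1$ gives
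$\chi$ the value $1$.
\end{theorem}

\begin{proof}
The axioms have value $1$ and MP preserves this value, which gives
soundness. Suppose $\Phi\nvdash_{\mathcal I}\chi$. By Lemma \ref{prime},
extend $\{\varphi\mid\Phi\vdash_{\mathcal I}\varphi\}$ to a prime theory
$\Delta$ omitting $\chi$. The scheme $\varphi\rightarrow K\varphi$ gives
property (c) above, so $K$ preserves $\preceq$ as before. On $H_\Delta$
put $f_K([\varphi]):=[K\varphi]$, and define $\BEL$ by (ii). The
required inequalities hold because the axioms lie in $\Delta$. Condition
(i) follows from (iii), and (v) holds because $\Delta$ is prime. The
homomorphism $\varphi\mapsto[\varphi]$ gives the value $1$ exactly to
the members of $\Delta$, hence to all of $\Phi$ but not to $\chi$.
\end{proof}

\end{document}
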